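# FEEDBACK CONSTRAINTS IN AVERAGE REWARD POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the randomization needed by an optimal memoryless policy by the number of directions in which the agent can move its own stationary beliefs. The bound holds for every reward function and strengthens the support constraints of Montúfar, Rauh and Ay, which count aliased world states. We prove matching lower bounds for convex classes of dynamics. For a prescribed transition graph and nonredundant observations, the worst-case support size at each observation is given by an exact formula in terms of vertex cuts. In contrast, it is NP-hard to decide whether two observations can be forced to randomize together. We also show that the original constraints need no ergodicity assumption.

Keywords: POMDP, memoryless policy, average reward, stationary belief, vertex cut

## 1 INTRODUCTION

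A memoryless agent in a partially observable Markov decision process (POMDP) may have to randomize (Singh et al., 1994). Montúfar et al. (2015a), Montúfar & Rauh (2017) and Montúfar et al. (2019) bounded the number of actions it needs by counting the world states compatible with its observations. These bounds hold for all reward functions, so they restrict the search for a policy before the task is known. Later work described the algebraic geometry of the problem (Müller & Montúfar, 2022) and used the bounds to discard faces of the policy polytope (Dressler et al., 2022), without strengthening them.

Counting says little when the world is large or the sensor is noisy. However, the dynamics also stay fixed when the task changes, and something about them is often known, such as their rank or the set of possible transitions. We ask which constraints follow from such knowledge. The answer depends on how the actions taken at an observation change what that observation reveals about the world.

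## 2 DEFINITIONS

A POMDP $(W,S,A,\alpha,\beta,R)$ has finite sets $W,S,A$ of world states, sensor states and actions, a transition kernel $\alpha(w'|w,a)$, an observation kernel $\beta(s|w)$, and a reward $R(w,a)$. Measures on $W$ are rows and functions are columns. Let $\alpha_a$ be the transition matrix of action $a$, and put
$$D_s=\operatorname{diag}\beta(s|\cdot),\qquad W_s=\operatorname{supp}\beta(s|\cdot),\qquad W_{S'}=\bigcup_{s\in S'}W_s .$$
We discard sensor states with $W_s=\emptyset$.

A policy $\pi\in\Delta_{S,A}$ has rows $\pi_s=\pi(\cdot|s)$. Its *randomization vector* $d(\pi)$ has entries $d_s(\pi)=|\operatorname{supp}\pi_s|-1$. Its transition matrix, reward vector and average reward from a start distribution $\mu$ are
$$P^\pi=\sum_{s,a}\pi(a|s)D_s\alpha_a,\qquad r^\pi=\sum_{s,a}\pi(a|s)D_sR(\cdot,a),\qquad \mathcal R_\mu(\pi)=\lim_{n\to\infty}\frac1n\sum_{t<n}\mu(P^\pi)^tr^\pi .$$
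Unless stated otherwise, every $P^\pi$ is assumed irreducible, with stationary distribution $p^\pi$. The average reward is then $\mathcal R(\pi)=p^\pi r^\pi$.

Knowledge about the dynamics is expressed by a *transition model*: a convex set $\mathcal M$ of stochastic matrices on $W$ with at least one irreducible member. A POMDP is *of type* $(\mathcal M,\beta)$ if it has observation kernel $\beta$ and $\alpha_a\in\mathcal M$ for all $a$. Its action set and reward are arbitrary. When $\alpha$ is known, one takes $\mathcal M=\operatorname{conv}\{\alpha_a\}$.

A model is *rectangular* if it is a product of convex sets $\mathcal M_w\subseteq\Delta_W$, one for each row. An example is the set $\mathcal M_G$ of stochastic matrices supported on a strongly connected directed graph $G$.

For $Q=(Q_s)\in\mathcal M^S$, let $P_Q=\sum_sD_sQ_s$. A policy corresponds to $Q_s=\sum_a\pi(a|s)\alpha_a$. Call $Q$ *admissible* if $P_Q$ is irreducible. Matrices in the relative interior of $\mathcal M$ have the largest support occurring in $\mathcal M$, so every $Q$ in the relative interior of $\mathcal M^S$ is admissible.

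If $p$ is stationary for $P_Q$, the *stationary belief* at $s$ is the distribution $b_s$ proportional to $pD_s$. The *feedback rank* of $S'\subseteq S$ is
$$\rho(S')=\max_{Q\in\operatorname{relint}\mathcal M^S}\ \operatorname{rank}\frac{\partial (b_s)_{s\in S'}}{\partial (Q_s)_{s\in S'}} .$$
It depends only on $\mathcal M$ and $\beta$.

## 3 FEEDBACK CONSTRAINTS ON OPTIMAL POLICIES

Our starting point is the following result, proved for irreducible aperiodic chains.

**Theorem 1** (Montúfar et al. 2019, Theorem 2)**.** *Some optimal policy $\pi^*$ satisfies*
$$\sum_{s\in S'}d_s(\pi^*)\le|W_{S'}|-1\quad\text{for all nonempty }S'\subseteq S.\tag{1}$$

We replace the number of states by the feedback rank.

**Theorem 2.** *Every POMDP of type $(\mathcal M,\beta)$ has an optimal policy $\pi^*$ with*
$$\sum_{s\in S'}d_s(\pi^*)\le\rho(S')\quad\text{for all nonempty }S'\subseteq S.\tag{2}$$
*Moreover, $\rho(S')\le|W_{S'}|-1$. If the rows of the matrices in $\mathcal M$ span a space of dimension $k$, then also $\rho(S')\le k-1$.*

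For a strictly positive sensor and dynamics of rank $k$, the total randomization thus drops from $|W|-1$ to at most $k-1$. If the beliefs do not depend on the policy, a deterministic policy is optimal.

The closest earlier bound involving the dynamics is due to Montúfar et al. (2015b). They reproduce any $P^\pi$ with total randomization at most $\dim\{P^\pi:\pi\in\Delta_{S,A}\}$. For known $\alpha$, the rank $\rho(S)$ is at most this dimension, since beliefs are functions of $P^\pi$. A qualitative precursor is the result of Isbell (1957) that a one-player game has a pure optimum if no information set can be visited twice.

To discuss sharpness, call $d\in\mathbb N_0^S$ *forced* if, in some POMDP of type $(\mathcal M,\beta)$, every optimal policy has $d(\pi)\ge d$.

**Theorem 3.** *Suppose that $\beta$ is deterministic, or that $\mathcal M$ is rectangular and no two vectors $\beta(s|\cdot)$ are proportional.*

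*(a) A vector $d$ is forced if and only if it is definite in the sense of Definition 9. In that case, some POMDP of type $(\mathcal M,\beta)$ has a unique optimal policy, whose randomization vector is $d$.*

*(b) For every $s$, the largest value of $d_s$ among forced vectors is $\rho(\{s\})$.*

*(c) If $\mathcal M$ is rectangular, and either $\beta$ is strictly positive or all $\mathcal M_w$ coincide, then the forced vectors are exactly the solutions of (2) in $\mathbb N_0^S$.*

For a graph $G$, the bound has a combinatorial form. Let $\Gamma(V)$ be the set of successors of the states in $V$. For $\emptyset\ne V\subseteq U\subseteq W$, let $\kappa(V,U)$ be the least size of a set of states meeting every directed path from $\Gamma(V)$ to $U$. Endpoints count, and paths may have length zero. Put
$$\hat\kappa(U)=\min_{U=V_1\sqcup\dots\sqcup V_m}\ \sum_{i=1}^m\big(\kappa(V_i,U)-1\big),$$
where the minimum is over all partitions into nonempty parts.

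**Theorem 4.** *For $\mathcal M=\mathcal M_G$, we have $\rho(S')\le\hat\kappa(W_{S'})$. Equality holds if the sets $W_s$, $s\in S'$, have a connected intersection graph. In particular, if no two vectors $\beta(s|\cdot)$ are proportional, the worst-case number of actions needed at $s$ is exactly $1+\hat\kappa(W_s)$.*

For two observations, the corresponding question is already intractable.

**Theorem 5.** *Given $G$, a deterministic $\beta$, and two sensor states, it is NP-hard to decide whether some POMDP of type $(\mathcal M_G,\beta)$ requires every optimal policy to randomize at both.*

Theorem 2 can fail for reducible chains (Appendix A). The constraints (1), however, remain valid. Montúfar et al. (2015a, Remark 8) treated reducible systems by optimizing jointly over the policy and its stationary distribution. Here the start distribution is prescribed.

**Theorem 6.** *Consider any finite POMDP, with no irreducibility assumption, and any $\mu$. For every policy $\pi$ there is a policy $\pi^*$ satisfying (1) with $\mathcal R_\mu(\pi^*)\ge\mathcal R_\mu(\pi)$.*

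Thus (1) preserves the supremum of the reward, and also its attainment when an optimal policy exists.

## 4 FEEDBACK FORMS FOR AVERAGE REWARDS

The proof of Theorem 1 uses cones of improving policies. We use the curvature of the reward at a maximizer.

Fix an admissible $Q$, and write $P=P_Q$, $p$ for its stationary distribution, and $Z=(I-P+\mathbf 1p)^{-1}$. If $p'$ is a stationary distribution of another stochastic matrix $P'$, then
$$p'-p=p'(P'-P)Z.\tag{3}$$
This identity (Schweitzer, 1968) follows on multiplying by $Z^{-1}$.

**Definition 7** (Feedback form)**.** Let $L=\operatorname{span}(\mathcal M-\mathcal M)$ and $p_s=pD_s$. Put
$$X_s=\{p_sE:E\in L\},\qquad Y_s=\Big\{y\in\mathbb R^W:\operatorname{supp}y\subseteq W_s,\ \sum_wy(w)=0\Big\},$$
and let $X_{S'}$ and $Y_{S'}$ be the sums of these spaces over $s\in S'$. The feedback form at $Q$ is
$$B(x,y)=\sum_w\frac{(xZ)(w)\,y(w)}{p(w)}.$$

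Vectors in $X_s$ sum to zero. In a rectangular model, $X_s=\sum_{w\in W_s}L_w$, where $L_w=\operatorname{span}(\mathcal M_w-\mathcal M_w)$.

**Lemma 8** (Rank of the feedback form)**.** *At every admissible $Q$, the rank of $B$ on $X_{S'}\times Y_{S'}$ is at most $\rho(S')$. Some $Q$ gives equality for all $S'$ simultaneously.*

*Proof.* Take $Q$ in the relative interior and move $Q_s$ in direction $E_s\in L$ for $s\in S'$. By (3), the derivative of $p$ is $xZ$, with $x=\sum_{s\in S'}p_sE_s$. The derivative of $b_s$ vanishes exactly when $(xZ)(w)/p(w)$ is constant on $W_s$, that is, when $B(x,Y_s)=0$.

Hence the Jacobian defining $\rho(S')$ has the same kernel, and so the same rank, as $(E_s)\mapsto B(x,\cdot)|_{Y_{S'}}$. The matrix of this map is rational in $Q$ and continuous on the admissible set. Its rank is therefore maximal on a dense open subset of the relative interior, and no larger elsewhere. Intersect these subsets over all $S'$. ∎

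**Definition 9** (Definite vectors)**.** A vector $d\in\mathbb N_0^S$ is *definite* if there are an admissible $Q$ and linear maps $x_s:\mathbb R^{d_s}\to X_s$ and $y_s:\mathbb R^{d_s}\to Y_s$ such that
$$B(x(\theta),y(\theta))<0\quad\text{for all }\theta=(\theta_s)\ne0,\tag{4}$$
where $x(\theta)=\sum_sx_s(\theta_s)$ and $y(\theta)=\sum_sy_s(\theta_s)$.

By restriction, any vector in $\mathbb N_0^S$ below a definite vector is definite.

**Lemma 10** (Curvature at an optimum)**.** *Every POMDP of type $(\mathcal M,\beta)$ has an optimal policy whose randomization vector is definite.*

*Proof.* Add a small bonus for determinism:
$$r^\pi_\epsilon(w)=r^\pi(w)+\epsilon\sum_s\beta(s|w)\|\pi_s\|^2,\qquad\mathcal R_\epsilon(\pi)=p^\pi r^\pi_\epsilon .$$
Let $\pi$ maximize $\mathcal R_\epsilon$, and work at its tuple $Q$. The function $h=Zr^\pi_\epsilon$ satisfies $r^\pi_\epsilon+Ph=h+\mathcal R_\epsilon(\pi)\mathbf 1$. Multiplying by $p^{\pi'}$ gives, for any policy $\pi'$,
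$$\mathcal R_\epsilon(\pi')-\mathcal R_\epsilon(\pi)=p^{\pi'}\big(r^{\pi'}_\epsilon-r^\pi_\epsilon+(P^{\pi'}-P)h\big).\tag{5}$$

Let $T_s$ be the space of zero-sum vectors supported on $\operatorname{supp}\pi_s$. It has dimension $d_s(\pi)$. For $\delta_s\in T_s$, define
$$x_s(\delta_s)=p_s\sum_a\delta_s(a)\alpha_a\in X_s,$$
$$y_s(\delta_s)(w)=p_s(w)\sum_a\delta_s(a)\big(R(w,a)+(\alpha_ah)(w)+2\epsilon\pi(a|s)\big).$$
For small $t$ of either sign, $\pi+t\delta$ is a policy. By (3), its stationary distribution is $p+t\,x(\delta)Z+O(t^2)$. Substitution in (5) gives
$$\mathcal R_\epsilon(\pi+t\delta)-\mathcal R_\epsilon(\pi)=t\sum_wy(\delta)(w)+t^2\Big(B(x(\delta),y(\delta))+\epsilon\sum_s(p_s\mathbf 1)\|\delta_s\|^2\Big)+O(t^3).$$

The linear term vanishes for every $\delta$. Varying one $s$ at a time shows that $y_s$ takes values in $Y_s$. The quadratic term is nonpositive and $p_s\mathbf 1>0$, so (4) holds. Thus $d(\pi)$ is definite.

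Since $|\mathcal R_\epsilon-\mathcal R|\le\epsilon$, any limit point $\pi^*$ of these maximizers as $\epsilon\to0$ is optimal. Every policy $\pi$ close enough to $\pi^*$ has $d(\pi)\ge d(\pi^*)$, so $d(\pi^*)$ is definite. ∎

Restrict (4) to the coordinates belonging to $S'$. The bilinear form $B(x(\theta),y(\theta'))$ is nondegenerate there, so Lemma 8 gives (2). Furthermore, $\dim Y_{S'}\le|W_{S'}|-1$. If all rows span a space of dimension $k$, then $X_{S'}$ lies in its zero-sum subspace, of dimension $k-1$. This completes the proof of Theorem 2.

Next we turn a definite form into a task with a unique global optimum.

**Proposition 11** (Realization)**.** *Under the hypothesis of Theorem 3, every definite $d$ is the randomization vector of the unique optimal policy of some POMDP of type $(\mathcal M,\beta)$.*

*Proof.* Take the data of Definition 9, and write $x_s(\theta_s)=p_sE_s(\theta_s)$ with $E_s:\mathbb R^{d_s}\to L$ linear. For fixed $E_s$ and $y_s$, condition (4) is open in $Q$. We may therefore assume that every $Q_s$ lies in $\operatorname{relint}\mathcal M$. If $\mathcal M$ is rectangular, then $P\in\operatorname{relint}\mathcal M$, and we replace every $Q_s$ by $P$. This leaves $P$, $p_s$ and $B$ unchanged.

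Let $A$ be a disjoint union of sets $A_s$ of size $d_s+1$. Choose affinely independent points $z_a\in\mathbb R^{d_s}$, $a\in A_s$, with sum zero, and put
$$\alpha_a=Q_s+\epsilon E_s(z_a),\qquad a\in A_s .$$
For small $\epsilon\ge0$ these matrices lie in $\operatorname{relint}\mathcal M$, so every $P^\pi$ is irreducible.

There are functions $\sigma_s$ and a constant $c>0$ such that, for all small $\epsilon$,
$$p^\pi D_s(\sigma_t-\sigma_s)\le-c\quad\text{for all }\pi\text{ and }t\ne s.\tag{6}$$
If $\beta$ is deterministic, take $\sigma_s=\mathbf 1_{W_s}$. The left side is then $-p^\pi(W_s)$, and the matrices $P^\pi$ stay in a compact set of irreducible matrices. Otherwise take the spherical scoring rule $\sigma_s=b_s^\top/\|b_s\|$. No two beliefs are proportional, so $p_s(\sigma_t-\sigma_s)<0$ by Cauchy–Schwarz. In this case all $Q_s$ equal $P$, so $p^\pi=p+O(\epsilon)$ uniformly in $\pi$, and (6) follows.

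For $a\in A_s$, let $f_a(w)=y_s(z_a)(w)/p_s(w)$ on $W_s$ and $f_a=0$ elsewhere. With $\eta>0$ to be chosen, define
$$R(\cdot,a)=\sigma_s-\sum_tD_t\sigma_t+\eta f_a .$$
Then
$$\mathcal R(\pi)=\sum_{s,t}\sum_{a\in A_t}\pi(a|s)\,p^\pi D_s(\sigma_t-\sigma_s+\eta f_a).\tag{7}$$

For a policy $\pi$, put $m=\sum_s\sum_{a\notin A_s}\pi(a|s)$ and $\theta_s=\sum_{a\in A_s}\pi(a|s)z_a$. Both are bounded. All constants below are independent of $\pi,\epsilon,\eta$. We have
$$P^\pi-P=\epsilon\sum_sD_sE_s(\theta_s)+O(m).$$
Equation (3) first gives $p^\pi-p=O(m+\epsilon\|\theta\|)$. A second application gives
$$p^\pi-p=\epsilon\,x(\theta)Z+O(m+\epsilon^2\|\theta\|^2).$$

By (6), the terms of (7) with $t\ne s$ sum to at most $(-c+O(\eta))m$. Since $y(\theta)$ has sum zero, the terms with $t=s$ sum to
$$\eta\sum_w\frac{(p^\pi-p)(w)\,y(\theta)(w)}{p(w)}=\eta\epsilon B(x(\theta),y(\theta))+\eta\,O(m+\epsilon^2\|\theta\|^2).$$
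By (4), there are therefore constants $c',C>0$ with
$$\mathcal R(\pi)\le-(c-C\eta)m-\eta\epsilon(c'-C\epsilon)\|\theta\|^2 .$$
For small positive $\epsilon$ and $\eta$, this is negative unless $m=0$ and $\theta=0$. These two conditions say that each $\pi_s$ is uniform on $A_s$. That policy has reward zero, so it is the unique optimum. ∎

Lemma 10 and Proposition 11 give Theorem 3(a). For the other parts, work at a tuple $Q$ giving equality in Lemma 8.

For (b), choose $x_i\in X_s$ and $y_i\in Y_s$, $1\le i\le\rho(\{s\})$, such that the matrix $(B(x_i,y_j))$ is $-I$. Thus the vector with entry $\rho(\{s\})$ at $s$ and zero elsewhere is definite. Theorem 2 excludes larger entries.

For (c), all $X_s$ equal one space $X$. Let $V_s=\{B(\cdot,y)|_X:y\in Y_s\}$, so that $\dim\sum_{s\in S'}V_s=\rho(S')$. If $d$ satisfies (2), apply Lemma 12 below to $d_s$ copies of each $V_s$. It yields vectors $y_j$, with $d_s$ of them chosen from $Y_s$, that define independent functionals on $X$. Choose $x_i\in X$ with $(B(x_i,y_j))=-I$. Then $d$ is definite, and Theorem 3 follows.

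**Lemma 12** (Rado 1942)**.** *Subspaces $V_1,\dots,V_m$ have linearly independent representatives $v_i\in V_i$ if and only if $\dim\sum_{i\in J}V_i\ge|J|$ for every $J\subseteq\{1,\dots,m\}$.*

We now compute the rank for a graph. Fix a nonempty $U\subseteq W$. For $v\in W$ and $u\in U$, let $H(v,u)$ be the probability that the chain $P$, started at $v$, first meets $U$ at $u$. Time zero is included.

**Lemma 13** (Hitting distributions)**.** *Let $X$ be a space of zero-sum vectors, and let $Y$ be the space of zero-sum vectors supported on $U$. The rank of $B$ on $X\times Y$ is $\dim XH$.*

*Proof.* The rows of $(I-P)H$ outside $U$ vanish. Its rows in $U$ form $I-\bar P$, where $\bar P$ is the irreducible chain of successive visits to $U$. The left kernel of $I-\bar P$ is spanned by $p|_U$.

For $x\in X$, the vector $z=xZ$ satisfies $z(I-P)=x$, and hence $xH=z|_U(I-\bar P)$. So $xH=0$ exactly when $z/p$ is constant on $U$, which means $B(x,Y)=0$. ∎

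**Proposition 14** (Cuts)**.** *The maximum of $\dim\sum_{w\in U}L_wH$ over irreducible $P\in\mathcal M_G$ is $\hat\kappa(U)$.*

*Proof.* Let $F_w$ be the span of the rows $H(v,\cdot)$ with $v\in\Gamma(\{w\})$, and let $F_V=\sum_{w\in V}F_w$. The space $L_w$ consists of the zero-sum vectors on $\Gamma(\{w\})$, and $H$ is stochastic. Hence $L_wH=F_w\cap\mathbf 1^\perp$.

Suppose a set $C$ meets every path from $\Gamma(V)$ to $U$. By the strong Markov property, each row of $H$ indexed by $\Gamma(V)$ is a mixture of rows indexed by $C$. Thus $\dim F_V\le\kappa(V,U)$. Since $\sum_{w\in V}L_wH\subseteq F_V\cap\mathbf 1^\perp$, this sum has dimension at most $\kappa(V,U)-1$. Summing over a partition gives the upper bound.

By Menger's theorem, there are $\kappa(V,U)$ vertex-disjoint paths from $\Gamma(V)$ to $U$, each meeting $U$ only at its end. Let $P$ have support $G$ and follow these paths with probability close to one. The submatrix of $H$ indexed by their first and last vertices is then close to the identity, so $\dim F_V=\kappa(V,U)$. Since $H$ is rational in $P$, one $P$ with support $G$ gives this equality for all $V$.

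For this $P$, Lemma 15 below provides a strictly positive $\psi\in\mathbb R^U$ with
$$\dim\sum_{w\in U}(F_w\cap\psi^\perp)=\hat\kappa(U).$$
We turn $\psi$ into $\mathbf 1$ by a Doob transform. Extend $\psi$ to $W$ as $H\psi$. Set $\tilde P(v,v')=P(v,v')\psi(v')/\psi(v)$ for $v\notin U$, and keep the other rows. The matrix $\tilde P$ is stochastic and has support $G$. Multiplying along paths gives $\tilde H(v,u)=H(v,u)\psi(u)/\psi(v)$. Therefore
$$L_w\tilde H=(F_w\cap\psi^\perp)\operatorname{diag}(\psi|_U),$$
and $\tilde P$ attains the bound. ∎

**Lemma 15** (Lovász 1977; full proof in Raz & Wigderson 2019, Sections 5–7)**.** *Let $(F_w)_{w\in U}$ be finitely many nonzero subspaces of $\mathbb R^n$. For every $\psi$ outside a proper algebraic subset of $\mathbb R^n$,*
$$\dim\sum_{w\in U}(F_w\cap\psi^\perp)=\min_{U=V_1\sqcup\dots\sqcup V_m}\sum_i\Big(\dim\sum_{w\in V_i}F_w-1\Big).$$

Take $U=W_{S'}$. Then $X_{S'}=\sum_{w\in U}L_w$ and $Y_{S'}\subseteq Y$, with equality when the intersection graph is connected. Every irreducible $P\in\mathcal M_G$ arises from the constant tuple $Q_s=P$. Lemmas 8 and 13, Proposition 14 and Theorem 3(b) now give Theorem 4.

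Condition (4) restricts signs as well as ranks, and this is the source of Theorem 5. Given a directed graph $G_0$ with distinct vertices $u_1,u_2,v_1,v_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ (Fortune et al., 1980).

Construct $G$ from $G_0$ as follows. Delete the arcs leaving $v_1$ and $v_2$. Add states $o,c_1,c_2$, arcs $c_i\to u_i$, and arcs $o\to w$ and $w\to o$ for every state $w$. Let $c_i$ and $v_i$ emit $s_i$, and give every other state its own sensor state.

**Lemma 16** (Two paths)**.** *The vector with ones at $s_1,s_2$ and zeros elsewhere is definite if and only if the two disjoint paths exist.*

*Proof.* Write $e_w$ for unit vectors. The space $X_{s_i}$ is spanned by $x_i=e_{u_i}-e_o$, and $Y_{s_i}$ by $y_i=e_{v_i}-e_{c_i}$. Let $n_i(w)$ be the expected number of visits to $w$, starting at $u_i$, strictly before hitting $o$. Then $n_i(I-P)=x_i$, so $x_iZ-n_i$ is a multiple of $p$. Since $n_i(c_j)=0$,
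$$B(x_i,y_j)=N_{ij}/p(v_j),\qquad\text{where }N_{ij}=n_i(v_j)\ge0.$$
Definiteness therefore means that, for some irreducible $P$, the rows and columns of $N$ can be scaled by real numbers to give a positive definite symmetric part.

If the paths exist, we can make $N$ close to $I$. Conversely, a matrix with positive definite symmetric part has positive diagonal entries and positive determinant. As $N\ge0$, the four scaling factors have positive product, and so $\det N>0$.

The rest is a special case of the all minors matrix tree theorem (Chaiken, 1982), which we verify directly. Put $V=\{v_1,v_2\}$ and $J=W\setminus(V\cup\{o\})$, and let $C$ be the $2\times J$ matrix with rows $e_{u_1},e_{u_2}$. Then $N=C(I-P_{JJ})^{-1}P_{JV}$. Since $P_{JJ}$ has spectral radius below one,
$$\det\begin{pmatrix}I-P_{JJ}&-P_{JV}\\C&0\end{pmatrix}=\det(I-P_{JJ})\det N>0 .$$

The left side is affine in each row of $P$, so it is also positive at some deterministic $P'\in\mathcal M_G$. This $P'$ has no cycle within $J$, because the rows indexed by such a cycle would sum to zero. Hence $\det(I-P'_{JJ})=1$, and the corresponding entry $N'_{ij}$ indicates whether the trajectory from $u_i$ leaves $J$ at $v_j$. Now $\det N'>0$ forces $N'=I$. Up to their exits from $J$, the two trajectories lie in $G_0$. They are disjoint, because deterministic trajectories that meet have the same exit. ∎

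Together with Theorem 3(a), this gives Theorem 5.

Finally we allow reducible chains. The reward can then be discontinuous, and removing an action may trap the agent among formerly transient states. We use policy improvement on the recurrent states, as in Montúfar & Rauh (2017), and keep the occupation measure proportional on the transient ones.

**Lemma 17** (Support reduction)**.** *In any finite POMDP, if $\pi$ violates (1), there is a policy $\pi'$ with strictly smaller support and $\mathcal R_\mu(\pi')\ge\mathcal R_\mu(\pi)$.*

*Proof.* Suppose the inequality for $S'$ fails. With $T_s$ as in Lemma 10, the space $T=\bigoplus_{s\in S'}T_s$ has dimension at least $|W_{S'}|$. We will choose $0\ne\delta\in T$ by conditions invariant under positive scaling, and scale it so that $\pi'=\pi+\delta$ is a policy with smaller support. Primes refer to $\pi'$.

No new transitions appear, so we discard the states unreachable from $\mu$ under $P=P^\pi$. Let $C$ be the set of recurrent states of $P$. Split what remains of $W_{S'}$ into its recurrent part $U_0$ and its transient part $U_1$.

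Let $g(w)$ be the average reward of $\pi$ from $w$. On each recurrent class, $g$ is constant and there is a function $h$ with $r+Ph=g+h$, where $r=r^\pi$. For $w\in U_0$, define the linear functional
$$\phi_w(\delta)=\big(r'-r+(P'-P)h\big)(w).$$
If all $\phi_w\ge0$, then $r'+P'h\ge g+h$ on $C$. Each recurrent class of $P$ is closed under $P'$, so averaging along the new chain gives
$$g'\ge g\quad\text{on }C.\tag{8}$$

If $U_1=\emptyset$, require all $\phi_w$ to be equal. This imposes fewer than $\dim T$ equations, and we choose the sign of $\delta$ to make the common value nonnegative. The entrance distribution on $C$ is unchanged, so (8) proves the claim.

Otherwise, stop the chain on entering $C$ and pay the value of $g$ there. Let $\nu\ne0$ be the subprobability distribution of the first visit to $U_1$; it does not depend on $\delta$. For $w,w'\in U_1$, let $K(w,w')$ be the probability that the next visit to $U_1$ after $w$ is at $w'$. Let $f(w)$ be the expected payment from $w$ on the event that there is no next visit. Only the first step depends on $\delta$, so $K'$ and $f'$ are affine in $\delta$.

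The occupation vector $n=\nu\sum_{j\ge0}K^j$ is finite and strictly positive. The expected payment is $nf$, plus the contribution of paths that never visit $U_1$. That contribution does not depend on $\delta$.

Impose
$$\phi_w=0\quad(w\in U_0),\qquad n(K'-K)=\lambda\nu\ \text{ for some }\lambda\in\mathbb R.$$
These are at most $|U_0|+|U_1|-1<\dim T$ linear equations. On their solution space, both $\lambda$ and $\ell=nf'-(1-\lambda)nf$ are linear in $\delta$. Choose a nonzero solution, with its sign chosen so that either $\ell>0$, or $\ell=0$ and $\lambda\le0$.

We have $n(I-K')=(1-\lambda)\nu$. Summing coordinates gives $\lambda\le1$. If $\lambda=1$, then $K'$ is stochastic, so $f'=0$ and $\ell=0$, contrary to the choice of sign. Hence $\lambda<1$, and $\tilde n=n/(1-\lambda)$ satisfies $\tilde n=\nu+\tilde nK'$.

Iteration shows that $n'=\nu\sum_j(K')^j\le\tilde n$. The new chain thus visits $U_1$ finitely often. It agrees with $P$ on the other transient states, so it enters $C$ almost surely.

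The nonnegative vector $\tilde n-n'$ is invariant under $K'$. It is therefore supported on rows of $K'$ with sum one, where $f'=0$. Consequently
$$n'f'=\tilde nf'=nf+\frac{\ell}{1-\lambda}\ge nf .$$
The expected payment has not decreased, and (8) completes the proof. ∎

Applying Lemma 17 finitely many times gives Theorem 6.

## 5 DISCUSSION

Aliasing makes randomization necessary only to the extent that the agent can influence its own beliefs. The rank of the feedback form gives task-agnostic constraints, and its definiteness determines which randomization vectors can be forced.

The gain over (1) depends on what is known about the dynamics. If all transition matrices are allowed, (2) is equivalent to (1). Our lower bounds may also choose the actions within the transition model. For $\mathcal M=\operatorname{conv}\{\alpha_a\}$ they use mixtures of the given actions, and we do not determine the exact worst case when the action set itself is fixed.

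## A ILLUSTRATION

Take states $w_i,v_i,c_i$ for $1\le i\le n$, with arcs $w_i\to c_i$, $w_i\to v_i\to c_i$, and $c_i\to w_j$ for all $i,j$. Let all $w_i$ emit $s$, and let every other state have its own sensor state. Theorem 1 allows $n$ actions at $s$, and a single cut does no better, since $\kappa(W_s,W_s)=n$. However, $\kappa(\{w_i\},W_s)=1$ for each $i$, so $\hat\kappa(W_s)=0$. Every POMDP of this type has a deterministic optimal policy.

Irreducibility matters here. Let $n=2$, and let $c_i$ always lead to $w_i$. Take two actions, with action $i$ leading from $w_i$ to $v_i$ and the other action leading from $w_i$ to $c_i$. Pay one at each $v_i$ and zero elsewhere, and start uniformly on $\{w_1,w_2\}$. With $x=\pi(1|s)$,
$$\mathcal R_\mu(\pi)=\frac12\Big(\frac{x}{2+x}+\frac{1-x}{3-x}\Big).$$
This equals $1/6$ for deterministic policies and $1/5$ at $x=1/2$.

Finally, apply the construction preceding Lemma 16 to the graph with arcs $u_1\to v_2$, $u_2\to v_1$, and $u_i\to z\to v_j$ for all $i,j$. Then $\rho(\{s_1\})=\rho(\{s_2\})=1$ and $\rho(\{s_1,s_2\})=2$, so (2) permits randomization at both observations. But every path from $u_i$ to $v_i$ in this graph uses $z$. Either observation can be forced to randomize, yet every task has an optimal policy that is deterministic at one of the two.
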